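# On Minimax Optimal Sampling for Least Squares Approximations of Shapley Values

Claude

*Autonomous unpublished manuscript*

## Abstract

Least squares sampling and Unbiased KernelSHAP were recently shown to be one importance sampling estimator of the Shapley value, run with two different sampling distributions. In this paper, we determine the best worst-case accuracy attainable by any sampling strategy, including adaptive strategies with arbitrary post-processing. We consider games with $n$ players whose variance within each coalition size is at most one, and any subexponential budget of $T=\alpha n$ evaluations. We prove three results: (i) the minimax squared error is $(\pi^2+o(1))\,r(\alpha)$, where $r(\alpha)$ equals $1-\alpha$, $1/(4\alpha)$ and $(1+\sqrt\alpha)^{-2}$ on $[0,\frac12]$, $[\frac12,1]$ and $[1,\infty)$, respectively; (ii) a non-adaptive estimator with dependent coalitions attains this error, whereas for fixed $\alpha\ge\frac12$ no estimator based on independent size-uniform sampling does; and (iii) for bounded games, the same curve is correct up to a factor $1+O(1/\alpha)$ as $\alpha$ grows. The results extend to other least square values and to unequal variance bounds.

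**Keywords:** cooperative game theory; Shapley value; importance sampling; minimax risk; tight frames

## 1. Introduction

The Shapley value [1] solves a weighted least squares problem, as Charnes et al. [2] observed and Ruiz et al. [3] developed further. Two lines of Monte Carlo algorithms grew out of this fact. Machine learning produced KernelSHAP [4] and Unbiased KernelSHAP (UKS) [5], while game theory produced the least squares sampling (LSS) method of Benati et al. [6]. Pollmann and Staudacher [7] connected the two lines. Their Theorem 4 shows that LSS and UKS are importance sampling estimators with identical weights, so that only the sampling distribution separates them. They also find that neither distribution is better on all games.

Other recent work optimizes the distribution for the worst bounded game. The optimal probability of coalition size $s$ is proportional to $(s(n-s))^{-1/2}$. This distribution appears in Li and Yu [8] and Chen et al. [9], and Li, Yu and Low [10] prove its optimality within the importance sampling framework. Its worst-case squared error after $T$ evaluations is asymptotic to $\pi^2n/T$. Further gains on particular games come from regression and control variates [10–14], and from structured coalition designs [15,16]. None of these works determines the smallest worst-case error that an arbitrary algorithm can achieve.

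The objective of this paper is to determine that error, including its constant. The answer is governed by the continuous, strictly decreasing function

$$
r(\alpha)=\begin{cases}1-\alpha & \text{if } 0\le\alpha\le\frac12,\\[2pt] 1/(4\alpha) & \text{if } \frac12\le\alpha\le1,\\[2pt] (1+\sqrt\alpha)^{-2} & \text{if } \alpha\ge1.\end{cases}\tag{1}
$$

Our contributions are as follows.

- For games with variance at most one within each coalition size, the minimax squared error over all algorithms is $(\pi^2+o(1))\,r(T/n)$ whenever $\ln T=o(n)$ (Theorem 1).
- The optimum is attained by the common estimator of LSS and UKS, after centering, shrinking and choosing the coalitions jointly. At $T=n$, its worst-case error is a quarter of that of the best importance sampling estimator.
- For fixed $T/n\ge\frac12$, independent sampling cannot attain the optimum, whatever the size distribution and the post-processing (Theorem 2).
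- For bounded games, we determine the first two terms of the minimax error for large $T/n$ (Theorem 3).

Section 2 introduces the problem, and Section 3 states the published results that we use. Section 4 recalls the importance sampling benchmark. Section 5 contains the algorithm and the proofs. Section 6 compares the bounds and discusses their limitations, and Section 7 concludes.

## 2. Preliminaries on Cooperative Games, Least Square Values and Minimax Risk

### 2.1. Games and Standardized Coalitions

Let $N=\{1,\dots,n\}$ and $d=n-1$. A game is a function $v:2^N\to\mathbb R$ with $v(\emptyset)=0$. We write $\mathbb E_s$ and $\operatorname{Var}_s$ for the mean and variance over a uniform coalition of size $s$. For a coalition $S$ of size $0<s<n$ with indicator vector $\mathbf z(S)$, put

$$
\mathbf z^\circ(S)=\mathbf z(S)-\frac sn\mathbf 1,\qquad \mathbf x(S)=\frac{\mathbf z^\circ(S)}{\sqrt{s(n-s)/n}},\qquad \rho(S,S')=\langle\mathbf x(S),\mathbf x(S')\rangle .
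$$

We use the same notation on other ground sets. Each $\mathbf x(S)$ is a unit vector in $\mathbf 1^\perp$. By symmetry, $\mathbb E_s\mathbf x=\mathbf 0$ and $\mathbb E_s\mathbf x\mathbf x^\top=\Pi/d$, where $\Pi$ is the projection onto $\mathbf 1^\perp$. Define

$$
\theta_s(v)=\sqrt d\;\mathbb E_s[v(S)\,\mathbf x(S)].
$$

On coalitions of size $s$, the orthogonal projection of $v$ onto the linear functions of $\mathbf x$ is $\sqrt d\,\langle\theta_s,\mathbf x\rangle$. Hence

$$
\|\theta_s(v)\|^2\le\operatorname{Var}_s v.\tag{2}
$$

### 2.2. The Family of Least Square Values

By [6] and [7, Equations (23) and (24)], every least square value can be written as

$$
\phi(v)=\frac{v(N)}n\mathbf 1+\sum_{0<|S|<n}\mathbf w(S)v(S)=\frac{v(N)}n\mathbf 1+\sum_{s=1}^{d}a_s\theta_s(v),\tag{3}
$$

where $a_s\ge0$ and $\mathbf w(S)=\sqrt d\,a_s\binom ns^{-1}\mathbf x(S)$ for $|S|=s$. The Shapley value has

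$$
a_s=\sqrt{\frac{n}{d\,s(n-s)}},\qquad \sum_{s=1}^d a_s\longrightarrow\int_0^1\frac{dp}{\sqrt{p(1-p)}}=\pi .\tag{4}
$$

### 2.3. Classes of Games and Minimax Risk

Given $\sigma_1,\dots,\sigma_d>0$, let $\mathcal V$ be the class of games with $\operatorname{Var}_s v\le\sigma_s^2$ for all $s$. The means $\mathbb E_sv$ are unrestricted. Let $\mathcal B$ be the class of games with $|v|\le1$. Whenever we discuss $\mathcal B$, we take $\sigma_s=1$, so that $\mathcal B\subset\mathcal V$.

An algorithm with budget $T$ evaluates $v$ at most $T$ times and returns a vector $\hat\phi$. It may be randomized, adaptive, nonlinear and biased. The minimax risk on a class $\mathcal C$ is

$$
R_{\mathcal C}(n,T)=\inf_{\hat\phi}\,\sup_{v\in\mathcal C}\mathbb E\|\hat\phi-\phi(v)\|^2 .
$$

Here $\|\cdot\|$ is the Euclidean norm. Put

$$
\kappa=\sum_sa_s\sigma_s,\qquad q_s=\frac{a_s\sigma_s}{\kappa},\qquad I_\eta=\{s:\eta n\le s\le(1-\eta)n\}\quad(0<\eta<\tfrac14).
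$$

All limits are taken as $n\to\infty$. We assume throughout that $q$ does not escape to the extreme sizes:

$$
\lim_{\eta\to0}\,\liminf_{n\to\infty}\,q(I_\eta)=1.\tag{5}
$$

For the Shapley value with $\sigma_s=1$, condition (5) holds and $\kappa\to\pi$, by (4).

Dividing $v$ by $\sigma_s$ on each size gives the *normalized problem*: estimate

$$
\psi(v)=\sum_sq_s\theta_s(v)\qquad\text{subject to }\operatorname{Var}_sv\le1\text{ for all }s.
$$

Denote its minimax risk by $R^\circ(n,T)$. Since $v(N)$ costs one evaluation and can be set to zero in lower bounds,

$$
\kappa^2R^\circ(n,T)\le R_{\mathcal V}(n,T)\le\kappa^2R^\circ(n,T-1).\tag{6}
$$

## 3. Preliminaries on Sampling, Symmetry and Packing

We use four published results.

**Fact 1** (Hoeffding [17]). *Hoeffding's inequality holds for sampling without replacement. In particular, a centered sum of $D$ numbers sampled without replacement from a population in $[-1,1]$ has $L^p$ norm at most $C_p\sqrt D$.*

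**Fact 2** (harmonic decomposition; see [18]). *For $0\le j\le n/2$, let $\mathcal H_j$ be spanned by the polynomials obtained from $\chi_j=\prod_{l=1}^j(z_{2l-1}-z_{2l})$ by permuting the variables. The $\mathcal H_j$ are absolutely irreducible, pairwise non-isomorphic representations of the symmetric group. Restriction identifies $\bigoplus_{j\le\min(s,n-s)}\mathcal H_j$ with the space of functions on coalitions of size $s$.*

**Fact 3** (Seberry Wallis [19]). *For every positive integer $h$ and all sufficiently large $t$, there is a Hadamard matrix of order $2^th$.*

**Fact 4** (Frankl–Rödl–Pippenger theorem, in the form of Kahn [20]). *For every $k$ and $\varepsilon>0$, there is $\delta>0$ with the following property. Suppose that the edges of a hypergraph have at most $k$ vertices and carry nonnegative weights. Suppose also that the edges through any vertex have total weight at most $1$, and those through any two distinct vertices have total weight at most $\delta$. Then there is a matching whose size is at least $1-\varepsilon$ times the total weight.*

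## 4. Approximating Least Square Values via Importance Sampling

Let $p$ be a distribution on the nonempty proper coalitions that is positive wherever $\mathbf w\neq\mathbf 0$. The associated importance sampling estimator is

$$
\hat\phi=\frac{v(N)}n\mathbf 1+\frac1\tau\sum_{t=1}^\tau\frac{\mathbf w(S_t)}{p(S_t)}v(S_t),\qquad S_t\sim_{\rm iid}p.\tag{7}
$$

By [7, Theorem 4], LSS and UKS are both of this form. Their size probabilities are $1/d$ and $n/(2H_d\,s(n-s))$, respectively, where $H_d$ is the harmonic number. The following benchmark is essentially contained in [10].

**Proposition 1.** *The worst-case risk of (7) on $\mathcal B$ is at least $d\kappa^2/\tau$, with equality for $p(S)=q_{|S|}/\binom n{|S|}$. For both LSS and UKS, it equals $2dH_d/\tau$.*

**Proof.** The risk is at most $\tau^{-1}\sum_S\|\mathbf w(S)\|^2/p(S)$. Equality holds when $v=1$ on all nonempty coalitions, because the summands in (7) then have mean zero. The first claim follows from the Cauchy–Schwarz inequality and $\sum_S\|\mathbf w(S)\|=\sqrt d\,\kappa$. The second follows from $\sum_s n/(s(n-s))=2H_d$. □

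For the optimal $p$, we have $\mathbf w(S)/p(S)=\kappa\sqrt d\,\mathbf x(S)$. Our algorithm keeps these weights and changes the joint distribution of the sample.

## 5. Minimax Optimal Approximation of Least Square Values

Sections 5.1–5.3 prove the upper bound, and Section 5.4 proves the matching lower bound. Sections 5.5 and 5.6 treat independent sampling and bounded games.

### 5.1. Nearly Orthogonal Families of Coalitions

For $M$ independent uniform subsets of given sizes in an $M$-element set, the sum of $\rho^2$ over ordered pairs has mean $M$. We need to reduce this sum to $o(M)$ while prescribing several densities at once.

The auxiliary construction below builds on Kharaghani's idea of assembling an orthogonal matrix from low-rank blocks [21]. It spreads each Fourier mode of an indicator function over a number of dimensions proportional to its energy, and then packs these pieces. This is related in spirit to the construction of flat Littlewood polynomials in [22].

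**Lemma 1.** *Let $p_1,\dots,p_K\in(0,1)$ be dyadic rationals and let $\varepsilon>0$. For every sufficiently large $M_0$, there are a multiple $M\in[M_0,(1+\varepsilon)M_0]$ of $K$ and subsets $R_1,\dots,R_M$ of an $M$-element set with the following properties. The subsets form $K$ classes of $M/K$ sets, those in class $k$ have size $p_kM$, and*

$$
\sum_{t\ne t'}\rho(R_t,R_{t'})^2\le\varepsilon M .
$$

**Proof.** *Step 1: Parameters.* Choose $V=\mathbb F_2^b$ such that every $p_k|V|$ is an integer. Let $g_k$ be the indicator of a subset of $V$ of density $p_k$, standardized to mean zero and variance one. With $\mathcal A_k\subseteq V\setminus\{0\}$ denoting its Fourier support,

$$
g_k(u)=\sum_{A\in\mathcal A_k}\hat g_k(A)(-1)^{A\cdot u},\qquad\sum_{A\in\mathcal A_k}\hat g_k(A)^2=1 .
$$

The numbers $\hat g_k(A)^2$ are rational. Let $\mathcal E=\{(k,A):A\in\mathcal A_k\}$. Call a multiple $c$ of $K$ *admissible* if $h_e=c/\hat g_k(A)^2$ is the order of a Hadamard matrix for every $e=(k,A)\in\mathcal E$.

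Fix an integer $j_0\ge1/\varepsilon$. By Fact 3, there is $c_0$ such that $jc_0$ is admissible for all $j_0\le j\le4j_0$. Consecutive numbers of the form $jc_04^\nu$ have ratio at most $1+\varepsilon$. It therefore suffices to fix an admissible $c$ and prove the bound $o(M)$ for

$$
Q=2^\nu\to\infty,\qquad m=cQ,\qquad M=mQ=cQ^2 .
$$

*Step 2: A finite pattern.* Write the Hadamard matrix of order $h_e$ as $H_e=((-1)^{f_e(\cdot,\cdot)})$, and set

$$
J=\prod_{e\in\mathcal E}\{1,\dots,h_e\},\qquad W=V\oplus\bigoplus_{e\in\mathcal E}V^{h_e\times h_e}.
$$

Fix a class $k$. If $e=(k,A')$, let $P_e:V\to V$ be a linear map with kernel $\{0,A'\}$. If $e$ belongs to another class, let $P_e$ be the identity.

For $i,j\in J$, define an injective linear map $\Lambda_{ij}:V\to W$ as follows. The first component of $\Lambda_{ij}A$ is $A$. In the summand indexed by $e$, entry $(i_e,j_e)$ is $P_eA$, and all other entries are zero. For $A,A'\in\mathcal A_k$, we then have

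$$
\Lambda_{ij}A=\Lambda_{i'j'}A'\iff A=A'\text{ and }(i_e,j_e)=(i'_e,j'_e)\text{ for all }e\ne(k,A).\tag{8}
$$

Thus, for $e=(k,A)$, the level sets of $(i,j)\mapsto\Lambda_{ij}A$ are $(|J|/h_e)^2$ rectangles of size $h_e\times h_e$.

Choose $u_A\in V$ with $A\cdot u_A=1$, and put $u_{ij}=\sum_{e=(k,A)}f_e(i_e,j_e)u_A$, where the sum runs over $A\in\mathcal A_k$. On each rectangle belonging to $e=(k,A)$, the signs $(-1)^{A\cdot u_{ij}}$ form the matrix $\pm H_e$.

*Step 3: Placing the pattern.* Let $G=\mathbb F_2^\nu$. Consider an $m\times m$ array of cells, each of which will hold a $G\times G$ block. Divide the $m$ block rows into $K$ equal classes.

A *placement* consists of a class $k$, an injection $\iota_1$ of $J$ into the block rows of that class, an injection $\iota_2$ of $J$ into the block columns, and an injective linear map $L:W\to G$. It fills cell $(\iota_1(i),\iota_2(j))$ with the block

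$$
(y,y')\mapsto g_k\big(u_{ij}+(L\Lambda_{ij})^\top(y+y')\big)=\sum_{A\in\mathcal A_k}\hat g_k(A)(-1)^{A\cdot u_{ij}}(-1)^{(L\Lambda_{ij}A)\cdot(y+y')}.\tag{9}
$$

Since $(L\Lambda_{ij})^\top$ is onto, every row of this block is a standardized indicator of density exactly $p_k$.

The placement *claims* its $|J|^2$ cells, the row slots $(\iota_1(i),L\Lambda_{ij}A)$, and the column slots $(\iota_2(j),L\Lambda_{ij}A)$, for $i,j\in J$ and $A\in\mathcal A_k$. We call the second coordinate of a slot its frequency. By (8), the number of claimed slots of either kind is

$$
\sum_{A\in\mathcal A_k}\frac{|J|^2}{h_{(k,A)}}=\frac{|J|^2}c .
$$

*Step 4: Packing.* Form a hypergraph whose vertices are the $m^2$ cells, the $m(Q-1)$ row slots with nonzero frequency, and the $m(Q-1)$ column slots with nonzero frequency. Its edges are the claimed sets, whose size does not depend on $Q$.

By symmetry, a uniformly random placement claims a given cell with probability $|J|^2/m^2$, and a given slot with probability

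$$
p_*=\frac{|J|^2}{cm(Q-1)}=\frac{|J|^2}{m^2}\cdot\frac Q{Q-1}.
$$

Two distinct vertices together prescribe at least three distinct block rows, block columns or frequencies, with at most two of each kind. Given $k$, the maps $\iota_1,\iota_2,L$ are independent. The image of each contains one prescribed item with probability $O(Q^{-1})$, and two with probability $O(Q^{-2})$. For $L$, this uses the linear independence of two distinct nonzero vectors over $\mathbb F_2$. Hence both vertices are claimed with probability $O(Q^{-3})=o(p_*)$.

Weight each edge by its probability divided by $p_*$. Fact 4 yields $(1-o(1))m^2/|J|^2$ placements with disjoint claims. They fill all but $o(m^2)$ cells and claim $(1-o(1))m^2/c=(1-o(1))M$ row slots.

*Step 5: Orthogonality.* Let $U$ be the resulting $M\times M$ matrix, with zeros in the unfilled cells. Let $\mathbf b_\xi=Q^{-1/2}((-1)^{\xi\cdot y})_{y\in G}$. By (9),

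$$
U=Q\sum_{\xi\in G}U_\xi\otimes\mathbf b_\xi\mathbf b_\xi^\top ,
$$

where the nonzero entries of the $m\times m$ matrix $U_\xi$ form rectangles $\pm\hat g_k(A)H_{(k,A)}$. Since no slot is claimed twice, these rectangles have disjoint rows and disjoint columns. Therefore $U_\xi U_\xi^\top$ is diagonal, with entry $c$ at claimed row slots and zero elsewhere. It follows that $UU^\top=MP$, where $P$ is an orthogonal projection of rank $M-o(M)$.

Fill every row of every remaining cell with an independent, uniformly random standardized indicator of the density of its class. Each row of the completed matrix $Z$ equals $\sqrt M\,\mathbf x(R_t)$ for a set $R_t$ of the required size.

Let $b_t$ be the number of unfilled cells met by row $t$, so that $\sum_tb_t=o(Mm)$. For $t\ne t'$, the difference $\langle Z_t,Z_{t'}\rangle-MP_{tt'}$ is a sum of at most $b_t+b_{t'}$ independent centered terms, each of variance $Q^2/(Q-1)\le2Q$. Thus

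$$
\mathbb E\sum_{t\ne t'}\rho(R_t,R_{t'})^2\le\|I-P\|_F^2+\frac{4Q}{M}\sum_tb_t=o(M).
$$

Some realization satisfies this bound. □

Next, we adapt these families to a given budget and to given coalition sizes.

**Lemma 2.** *Fix $\eta$, $K$ and $\alpha\in(0,\infty)$, and put $\beta=\max\{0,1-1/\alpha\}$. Let $\tau$ be a multiple of $K$ with $\tau/n\to\alpha$. For any $s_1,\dots,s_K\in I_\eta$, there are random coalitions $S_1,\dots,S_\tau$ in $K$ fixed classes of equal cardinality, with size $s_k$ in class $k$, such that $\rho_{tt'}=\rho(S_t,S_{t'})$ satisfies*

$$
\sum_{t\ne t'}\Big|\mathbb E\rho_{tt'}^2-\frac\beta n\Big|=o(n),\qquad\sum_{t\ne t'}\mathbb E|\rho_{tt'}|^3=o(n).\tag{10}
$$

*Both estimates are uniform in $s_1,\dots,s_K$.*

**Proof.** Fix a dyadic $\delta\in(0,\eta/4)$. Constants below depend only on $\eta$ and $\alpha$, and $n$ is large in terms of all fixed parameters. Choose multiples $p_k$ of $\delta$ with $|p_k-s_k/n|\le\delta$. Only finitely many tuples $(p_k)$ occur, which gives the uniformity.

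Apply Lemma 1 with $\varepsilon=\delta$ and $M_0=\max\{n,\tau\}$, and keep $\tau/K$ sets from each class. Put $y_t=\sqrt M\,\mathbf x(R_t)$ and $\rho^0_{tt'}=\rho(R_t,R_{t'})$. The entries of $y_t$ are bounded by a constant.

Embed $N$ into the ground set by a uniformly random injection, and let $R'_t\subseteq N$ be the preimage of $R_t$. Fix $t\ne t'$. Let $\mu_t$, $\mu_{t'}$ and $X$ be the averages of $y_t$, $y_{t'}$ and the entrywise product $y_ty_{t'}$ over the image of $N$. By Fact 1, the variables $\mu_t$, $\mu_{t'}$ and $X-\rho^0_{tt'}$ have $L^6$ norm $O(n^{-1/2})$.

Since $y_t$ is standardized and takes two values, $y_t^2-1$ is a bounded multiple of $y_t$. The population variance of $y_ty_{t'}$ is therefore $1+O(|\rho^0_{tt'}|)$, and

$$
\mathbb E(X-\rho^0_{tt'})^2=\frac{M-n}{n(M-1)}\big(1+O(|\rho^0_{tt'}|)\big)=\frac{\beta+O(\delta+|\rho^0_{tt'}|)}n.\tag{11}
$$

Obtain $S_t$ from $R'_t$ by adding or removing uniformly random players until the required size is reached, independently for each $t$. Then

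$$
\mathbf z^\circ(S_t)=\gamma_t\mathbf z^\circ(R'_t)+\mathbf e_t,
$$

where $\mathbf e_t$ has mean zero given the injection. Here $\gamma_t=(n-|S_t|)/(n-|R'_t|)$ if players are added, and $\gamma_t=|S_t|/|R'_t|$ otherwise. Outside an event of exponentially small probability, at most $2\delta n$ players are moved, and $\gamma_t=1-O(\delta)$. Now expand

$$
\langle\mathbf z^\circ(S_t),\mathbf z^\circ(S_{t'})\rangle=\gamma_t\gamma_{t'}\langle\mathbf z^\circ(R'_t),\mathbf z^\circ(R'_{t'})\rangle+\gamma_t\langle\mathbf z^\circ(R'_t),\mathbf e_{t'}\rangle+\langle\mathbf e_t,\mathbf z^\circ(S_{t'})\rangle .
$$

Condition on the injection and, for the last term, also on $S_{t'}$. Fact 1 shows that the last two terms have $L^3$ norm $O(\sqrt{\delta n})$. After normalization, the first term becomes $\Gamma(X-\mu_t\mu_{t'})$, where $\Gamma$ is bounded and equals $1+O(\delta)$ outside the exceptional events. Consequently,

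$$
\big\|\rho_{tt'}-(X-\rho^0_{tt'})\big\|_{L^3}\le C\big(|\rho^0_{tt'}|+\sqrt{\delta/n}\big).
$$

Together with (11), this gives

$$
\Big|\mathbb E\rho_{tt'}^2-\frac\beta n\Big|\le C\Big(\frac{\sqrt\delta}n+\frac{|\rho^0_{tt'}|}{\sqrt n}+|\rho^0_{tt'}|^2\Big),\qquad\mathbb E|\rho_{tt'}|^3\le C\big(n^{-3/2}+|\rho^0_{tt'}|^2\big).
$$

We have $\sum_{t\ne t'}|\rho^0_{tt'}|^2\le\delta M$, and hence $\sum_{t\ne t'}|\rho^0_{tt'}|\le\tau\sqrt{\delta M}$. Both sums in (10) are thus at most $C\sqrt\delta\,n$. Letting $\delta\to0$ sufficiently slowly completes the proof. □

### 5.2. Covariances Between Dependent Coalitions

Dependent coalitions produce covariance terms. After a random relabeling of the players, these terms are determined to first order by the linear parts of the game.

**Lemma 3.** *Let $S,S'$ have sizes $s,s'\in I_\eta$, let $\rho=\rho(S,S')$, and let $\omega$ be a uniform permutation of $N$. If $\operatorname{Var}_sv\le1$ and $\operatorname{Var}_{s'}v\le1$, then*

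$$
\big|\operatorname{Cov}[v(\omega S),v(\omega S')]-\rho\langle\theta_s,\theta_{s'}\rangle\big|\le C_\eta\Big(\rho^2+\frac1n\Big).
$$

**Proof.** The left-hand side is at most $2$, so we may assume that $|\rho|\le\frac16$ and that $n$ is large.

Decompose $v$ on both sizes according to Fact 2. The bilinear form $(f,f')\mapsto\mathbb E[f(\omega S)f'(\omega S')]$ is permutation invariant. By Schur's lemma, it vanishes between different levels, and all invariant forms on $\mathcal H_j$ are proportional. Level $j\geq1$ therefore contributes, in absolute value, at most $|\lambda_j|$ times the product of the $L^2$ norms of the two components. Here $\lambda_j$ is the correlation of $\chi_j(\omega S)$ and $\chi_j(\omega S')$.

Level one contributes exactly $\rho\langle\theta_s,\theta_{s'}\rangle$, because $\mathbb E[\mathbf x(\omega S)\mathbf x(\omega S')^\top]=\rho\Pi/d$. By the Cauchy–Schwarz inequality, it remains to prove $|\lambda_j|\le C_\eta(\rho^2+1/n)$ for $2\le j\le\min\{s,n-s,s',n-s'\}$.

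Let $\mathbf n=(n_{11},n_{10},n_{01},n_{00})$ count the players by membership in $S$ and $S'$, and put $D=\sqrt{s(n-s)s'(n-s')}$. The first factor of $\chi_j$ is nonzero on both coalitions only if its two players have types $\{11,00\}$ or $\{10,01\}$. Conditioning on these players gives

$$
\lambda_j(\mathbf n)=\frac{n_{11}n_{00}}D\,\lambda_{j-1}\big(\mathbf n-(1,0,0,1)\big)-\frac{n_{10}n_{01}}D\,\lambda_{j-1}\big(\mathbf n-(0,1,1,0)\big),\tag{12}
$$

where $\lambda_0=1$ and terms with coefficient zero are omitted. In particular, $\lambda_1=(n_{11}n_{00}-n_{10}n_{01})/D=\rho$. Substituting $n_{11}=(ss'+\rho D)/n$ and using $D\le n^2/4$, we also obtain

$$
\frac{n_{11}n_{00}+n_{10}n_{01}}D=\frac{2D(1+\rho^2)+\rho(n-2s)(n-2s')}{n^2}\le\frac12+|\rho|+\frac{\rho^2}2.\tag{13}
$$

Iterate (12) for $\min\{j-2,\lceil4\ln n\rceil\}$ steps. Each step changes the value of $\rho$ associated with the table by $O_\eta(1/n)$. All tables encountered thus have $|\rho|\le\frac15$, and (13) is at most $\frac34$ for each of them.

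If the iteration does not reach level two, then $|\lambda_j|\le(3/4)^{4\ln n}\le1/n$. Otherwise, one more application of (12) shows that every terminal value equals

$$
\Big(\rho+O_\eta\Big(\frac{\ln n}n\Big)\Big)^2+O_\eta\Big(\frac1n\Big)=O_\eta\Big(\rho^2+\frac1n\Big).
$$

The absolute values of the coefficients of these terminal values sum to at most one. □

### 5.3. Frame Least Squares Sampling (F-LSS)

The vectors $\mathbf x(S_t)$ from Lemma 2 are close to an orthonormal system for $\alpha\le1$, and close to a tight frame for $\alpha\ge1$. We combine them with the shrinkage factor

$$
c_\alpha=\begin{cases}\alpha&\text{if }\alpha\le\frac12,\\ \frac12&\text{if }\frac12\le\alpha\le1,\\ \sqrt\alpha/(1+\sqrt\alpha)&\text{if }\alpha\ge1.\end{cases}
$$

The third expression, with the sample size in place of $\alpha$, is the classical minimax shrinkage for a single mean. It is due to Hodges and Lehmann [23] and, for Monte Carlo integration, to Mathé [24].

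**Algorithm 1** (F-LSS for the normalized problem, with parameters $\alpha$, $\eta$, $K$)

1. Set $\ell=\lceil n^{3/4}\rceil$, and let $\tau$ be the largest multiple of $K$ not exceeding $T-K\ell$.
2. Draw $s_1,\dots,s_K$ independently from $q$ conditioned on $I_\eta$.
3. For each $k$, let $\hat\mu_k$ be the mean of $v$ over $\ell$ independent uniform coalitions of size $s_k$.
4. Independently of Step 3, draw $S_1,\dots,S_\tau$ as in Lemma 2 and an independent uniform permutation $\omega$. Let $k(t)$ be the class of $S_t$.
5. Return $\hat\psi=c_\alpha Y$, where
$$Y=\frac{\sqrt d}\tau\sum_{t=1}^\tau\big(v(\omega S_t)-\hat\mu_{k(t)}\big)\,\mathbf x(\omega S_t).$$

The corresponding estimate of $\phi$ is $\frac{v(N)}n\mathbf 1+\kappa\hat\psi$. All coalitions can be chosen before any value is observed.

**Proposition 2.** *For every sequence of budgets, $R^\circ(n,T)\le(1+o(1))\,r(T/n)$. The bound is achieved by non-adaptive algorithms.*

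**Proof.** Passing to subsequences, assume $T/n\to\alpha\in[0,\infty]$. If $\alpha=0$, return $\mathbf 0$. By (2), the risk is at most $1=r(0)$.

If $\alpha=\infty$, estimate the mean on every size from $\ell=\lceil\sqrt{T/n}\rceil$ samples. Draw the remaining $T-d\ell\sim T$ coalitions independently with size distribution $q$, and average the vectors $\sqrt d\,(v(S)-\hat\mu_{|S|})\mathbf x(S)$. Given the estimated means, this average is unbiased for $\psi$. Its risk is at most $d(1+1/\ell)/(T-d\ell)\sim r(T/n)$.

Now let $0<\alpha<\infty$, and run Algorithm 1 with fixed $\eta$ and $K$. Condition on the sizes, and write $\theta^{(t)}=\theta_{s_{k(t)}}$ and $\bar\theta=K^{-1}\sum_k\theta_{s_k}$. Each $\omega S_t$ is uniform on its size, so $\mathbb EY=\bar\theta$.

The errors of the $\hat\mu_k$ have second moments at most $1/\ell$ and are independent of Step 4. Expanding $\|Y\|^2$ and applying Lemma 3 gives

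$$
\mathbb E\|Y\|^2\le\frac d\tau\Big(1+\frac1\ell\Big)+\frac d{\tau^2}\sum_{t\ne t'}\mathbb E\Big[\rho_{tt'}^2\langle\theta^{(t)},\theta^{(t')}\rangle+C_\eta|\rho_{tt'}|^3+\Big(\frac{C_\eta}n+\frac1\ell\Big)|\rho_{tt'}|\Big].
$$

By (10) and the Cauchy–Schwarz inequality, $\sum_{t\ne t'}\mathbb E|\rho_{tt'}|=O(n^{3/2})$. The last two terms in the bracket therefore sum to $o(n)$. By (2) and (10), the first sums to $\beta\tau^2\|\bar\theta\|^2/n+o(n)$. Uniformly in the game and the sizes, we obtain

$$
\mathbb E\|Y\|^2\le\frac1\alpha+\beta\|\bar\theta\|^2+o(1),
$$

and hence

$$
\mathbb E\|c_\alpha Y-\bar\theta\|^2\le\frac{c_\alpha^2}\alpha+\big(1-2c_\alpha+\beta c_\alpha^2\big)\|\bar\theta\|^2+o(1).\tag{14}
$$

For $\alpha\le\frac12$, the right-hand side is at most $\alpha+(1-2\alpha)+o(1)=r(\alpha)+o(1)$. For $\alpha\ge\frac12$, the coefficient of $\|\bar\theta\|^2$ vanishes and $c_\alpha^2/\alpha=r(\alpha)$.

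Finally, remove the conditioning. By (2), the $L^2$ distance between $\bar\theta$ and $\psi$ is at most $K^{-1/2}+2(1-q(I_\eta))$. Let $n\to\infty$, then $K\to\infty$ and $\eta\to0$, and use (5). □

### 5.4. The Minimax Risk over All Algorithms

For $u\in(0,1)$, consider the following Gaussian experiment. Draw $\theta\sim\mathcal N(0,u\Pi/d)$ and independent variables $\xi_S\sim\mathcal N(0,1-u)$. A query at $S$ returns $\sqrt d\,\langle\theta,\mathbf x(S)\rangle+\xi_S$.

Given an algorithm's internal randomness, each query is a function of the earlier answers. Adaptivity therefore does not change the form of the likelihood. The posterior of $\theta$ on $\mathbf 1^\perp$ is Gaussian with covariance $\frac{1-u}d(\lambda I+F)^{-1}$, where

$$
\lambda=\frac{1-u}u,\qquad F=\sum_{\text{distinct queries }S}\mathbf x(S)\mathbf x(S)^\top .
$$

With traces taken on $\mathbf 1^\perp$, every estimator thus satisfies

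$$
\mathbb E\|\hat\theta-\theta\|^2\ge\frac{1-u}d\,\mathbb E\operatorname{tr}(\lambda I+F)^{-1}.\tag{15}
$$

**Lemma 4.** *Fix $u$, $\eta$ and $\varepsilon>0$. There is $b>0$ such that the following holds for large $n$. An algorithm for the normalized problem with worst-case risk $\mathcal R$ yields an estimator $\hat\theta$ in the Gaussian experiment, with the same budget, such that*

$$
q(I_\eta)\big(\mathbb E\|\hat\theta-\theta\|^2\big)^{1/2}\le\sqrt{(1+\varepsilon)\mathcal R}+e^{-bn}.
$$

*If the algorithm is non-adaptive, the distribution of its queries is unchanged.*

**Proof.** We may assume $q(I_\eta)>0$. Let $v(S)$ be the answer of the experiment if $|S|\in I_\eta$, and zero otherwise. For $s\in I_\eta$, put $\zeta_s=\sqrt d\,\mathbb E_s[\xi_S\mathbf x(S)]$. Then

$$
\theta_s(v)=\theta+\zeta_s,\qquad\mathbb E_sv^2=\|\theta\|^2+2\langle\theta,\zeta_s\rangle+\mathbb E_s\xi_S^2 .
$$

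Since $\binom ns\ge2^{\eta n}$, both $\mathbb E\|\zeta_s\|^2\le d/\binom ns$ and the variance of $\mathbb E_s\xi_S^2$ are exponentially small. Apply the chi-squared tail bound to $\|\theta\|^2$, Chebyshev's inequality to the other terms, and a union bound over $s$. Outside an event of exponentially small probability, $\mathbb E_sv^2\le1+\varepsilon$ for all $s$.

Run the algorithm on $v/\sqrt{1+\varepsilon}$, project its output onto the unit ball, and multiply by $\sqrt{1+\varepsilon}$. Call the result $\hat\psi$. By (2), the projection does not increase the error outside the exceptional event. That part contributes at most $(1+\varepsilon)\mathcal R$ to $\mathbb E\|\hat\psi-\psi(v)\|^2$.

Each $v(S)$ is standard normal or zero, so $\mathbb E\|\psi(v)\|^4\le3$ by (2) and Jensen's inequality. The exceptional event therefore contributes an exponentially small amount. Finally, $\psi(v)=q(I_\eta)\theta+\sum_{s\in I_\eta}q_s\zeta_s$, so $\hat\theta=\hat\psi/q(I_\eta)$ has the required property. □

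**Proposition 3.** *If $T\ge1$ and $\ln T=o(n)$, then $R^\circ(n,T)\ge(1-o(1))\,r(T/n)$.*

**Proof.** Again assume $T/n\to\alpha\in[0,\infty]$. The matrix $F$ has trace and rank at most $T$. Apply Jensen's inequality to its $\min\{T,d\}$ largest eigenvalues. The right-hand side of (15) is then at least

$$
u-\frac Td\,u^2\quad\text{if }T\le d,\qquad\qquad\frac{1-u}{\lambda+T/d}\quad\text{if }T\ge d.
$$

For finite $\alpha$, the supremum over $u$ of the limiting bound is $r(\alpha)$. Indeed, let $u\to1$ if $\alpha\le\frac12$, take $u=1/(2\alpha)$ if $\frac12<\alpha\le1$, and take $u=1/(1+\sqrt\alpha)$ if $\alpha\ge1$. For $\alpha=\infty$, the bound is $(1-u-o(1))\,r(T/n)$, and we let $u\to0$.

For fixed parameters, the term $e^{-bn}$ in Lemma 4 is negligible, since $r(T/n)\ge e^{-o(n)}$. Letting $\varepsilon,\eta\to0$ after $n\to\infty$ proves the claim. □

**Theorem 1.** *Assume (5), $T\ge1$ and $\ln T=o(n)$. Then*

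$$
R_{\mathcal V}(n,T)=(1+o(1))\Big(\sum_{s=1}^{n-1}a_s\sigma_s\Big)^2r(T/n),
$$

*and non-adaptive algorithms attain this risk asymptotically. In particular, for the Shapley value with $\sigma_s=1$,*

$$
R_{\mathcal V}(n,T)=(\pi^2+o(1))\,r(T/n).
$$

**Proof.** Combine Propositions 2 and 3 with (4) and (6), noting that $r((T-1)/n)\sim r(T/n)$. □

**Corollary 1.** *Fix $0<\varepsilon\le\pi/2$ and let $\sigma_s=1$. The least budget that guarantees $\mathbb E\|\hat\phi-\phi\|^2\le\varepsilon^2$ for the Shapley value on $\mathcal V$ is*

$$
(1+o(1))\Big(\frac\pi\varepsilon-1\Big)^2n .
$$

**Proof.** The minimax risk is nonincreasing in $T$, and $r$ is continuous and strictly decreasing. Solve $\pi^2r(\alpha)=\varepsilon^2$. □

By Proposition 1, the best estimator of the form (7) needs $(1+o(1))(\pi/\varepsilon)^2n$ evaluations even on the smaller class $\mathcal B$.

### 5.5. Comparison with Independent Sampling

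We say that an algorithm *samples independently* if it proceeds as follows. It first chooses a list of sizes, possibly at random, without observing the game. It then draws one uniform coalition of each listed size, independently. It evaluates these coalitions, optionally all their complements, and $N$. Its output may be any function of the data.

This class contains LSS, UKS and KernelSHAP as defined in [7], as well as the sample reuse estimator SRS-LSS of [6,7] without warm-up. It also contains every regression or control variate method applied to such a sample.

**Theorem 2.** *Assume (5) and $T/n\to\alpha\in[\frac12,\infty)$. Every algorithm that samples independently has worst-case risk on $\mathcal V$ at least*

$$
(1-o(1))\frac{\kappa^2}{\alpha+2\sqrt\alpha}.
$$

*Moreover, $1/(\alpha+2\sqrt\alpha)>r(\alpha)$.*

**Proof.** We use the leave-one-out argument familiar from the Marchenko–Pastur law [25]. Condition on the sizes, and let $\mathbf x_t$ be the vectors of the drawn coalitions. Since $\mathbf x(N\setminus S)=-\mathbf x(S)$, we have

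$$
F\preceq\tilde F=j\sum_t\mathbf x_t\mathbf x_t^\top ,
$$

where $j=2$ if complements are evaluated and $j=1$ otherwise. The sum has at most $T/j$ terms.

Put $G=(\lambda I+\tilde F)^{-1}$ and $g=\mathbb E\operatorname{tr}G/d$. Let $G_t$ be the same inverse with term $t$ omitted, and put $h_t=\mathbf x_t^\top G_t\mathbf x_t$. Independence and eigenvalue interlacing give

$$
\mathbb Eh_t=\frac{\mathbb E\operatorname{tr}G_t}d\le g+\frac1{\lambda d}.
$$

By the Sherman–Morrison formula,

$$
d=\lambda\operatorname{tr}G+\sum_t\frac{jh_t}{1+jh_t}\le\lambda\operatorname{tr}G+j\sum_t\frac{h_t}{1+h_t}.
$$

Take expectations and use concavity. The number $E=(1-u)g$, which is at most the right-hand side of (15), satisfies

$$
1\le\frac Eu+\frac{\alpha E}{1-u+E}+o(1),\tag{16}
$$

uniformly in the sizes.

Set $E_*=1/(\alpha+2\sqrt\alpha)$ and $u=(1+\sqrt\alpha)E_*$. Then $u<1$, because $\alpha+\sqrt\alpha>1$, and $1-u+E_*=\sqrt\alpha\,u$. At $E=E_*$, the two fractions in (16) sum to one. Both increase strictly in $E$, so $E\ge E_*-o(1)$. Lemma 4, with $\varepsilon,\eta\to0$, gives the bound.

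The final inequality is immediate for $\alpha\ge1$. For $\frac12\le\alpha\le1$, it is equivalent to $\alpha>4/9$. □

### 5.6. Bounded Games

The Gaussian games of Section 5.4 are unbounded. For $\mathcal B$, we use random signs whose Fisher information is the same at every query.

**Theorem 3.** *Assume (5) with $\sigma_s=1$, $T\ge1$ and $\ln T=o(n)$. Put $\alpha=T/n$, and let $u\in(0,1)$ solve $u+\alpha u^2=1$. Then*

$$
(1-o(1))\,\kappa^2u^2e^{-u}\le R_{\mathcal B}(n,T)\le(1+o(1))\,\kappa^2r(\alpha).
$$

*As $\alpha\to\infty$, both $u^2e^{-u}$ and $r(\alpha)$ equal $\alpha^{-1}-2\alpha^{-3/2}+O(\alpha^{-2})$.*

**Proof.** The upper bound follows from Theorem 1.

For the lower bound, fix a small $\eta$, draw $\theta\sim\mathcal N(0,u\Pi/d)$, and put $g_S=\sqrt d\,\langle\theta,\mathbf x(S)\rangle$. Given $\theta$, let the values $v(S)\in\{-1,1\}$ with $|S|\in I_\eta$ be independent with means $\sin g_S$. Set all other values to zero. Then $v\in\mathcal B$.

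We first identify the target. Let $h(g)=\sin g-e^{-u/2}g$. The variables $g_S$ and $g_{S'}$ are jointly Gaussian with variance $u$ and covariance $u\rho$, where $\rho=\rho(S,S')$. Hence

$$
\mathbb E[h(g_S)h(g_{S'})]=e^{-u}\big(\sinh(u\rho)-u\rho\big).
$$

For independent uniform $S,S'$ of size $s\in I_\eta$, Fact 1 gives $\mathbb E\rho^4=O_\eta(n^{-2})$. Separating the signs from their conditional means, we obtain

$$
\mathbb E\big\|\theta_s(v)-e^{-u/2}\theta\big\|^2\le\frac d{\binom ns}+d\,\mathbb E\big[\rho\,(\sinh(u\rho)-u\rho)\big]\le\frac d{2^{\eta n}}+O_\eta\Big(\frac{u^3}n\Big).
$$

Since $u\ge e^{-o(n)}$, this is $o(u^2)$. Thus $\psi(v)$ is within $o(u)$ of $q(I_\eta)e^{-u/2}\theta$ in $L^2$.

Next, we apply the argument behind the van Trees inequality [26]. Fix the algorithm's internal randomness, and discard repeated queries and queries with sizes outside $I_\eta$. For each sequence of answers, the joint density of $\theta$ and the answers is smooth in $\theta$ and positive almost everywhere. Its logarithmic gradient is

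$$
\Lambda=-\frac du\,\theta+\sum_t\frac{v(S_t)\cos g_{S_t}}{1+v(S_t)\sin g_{S_t}}\sqrt d\;\mathbf x(S_t).
$$

For almost every $\theta$, each fraction has mean zero and second moment one, given $\theta$ and the earlier answers. Therefore $\mathbb E\|\Lambda\|^2\le d^2/u+dT$.

Integration by parts on $\mathbf 1^\perp$ gives $\mathbb E\langle\hat\theta-\theta,\Lambda\rangle=d$ for every estimator $\hat\theta$. By the Cauchy–Schwarz inequality,

$$
\mathbb E\|\hat\theta-\theta\|^2\ge\frac1{1/u+T/d}=(1-o(1))\,u^2 .
$$

Apply this to $\hat\theta=e^{u/2}\hat\psi/q(I_\eta)$ and let $\eta\to0$ to obtain the lower bound.

Finally, $\alpha=(1-u)/u^2$. For $\alpha\ge1$, this gives

$$
\frac{r(\alpha)}{u^2e^{-u}}=\frac{e^u}{(u+\sqrt{1-u})^2}=1+O(u^2)=1+O(1/\alpha).
$$

Expanding $(1+\sqrt\alpha)^{-2}$ completes the proof. □

## 6. Numerical Comparison and Critical Assessment

Table 1 evaluates the proved formulas for the Shapley value. LSS and UKS are omitted, because their worst-case risk diverges logarithmically in $n$ at every fixed $\alpha$ by Proposition 1.

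**Table 1.** Limiting worst-case risks, divided by $\pi^2$, for $T=\alpha n$ and $\sigma_s=1$.

| Method and class | $\alpha=\frac12$ | $\alpha=1$ | $\alpha=2$ | $\alpha=10$ | $\alpha=100$ |
|---|---|---|---|---|---|
| Best importance sampling on $\mathcal B$ (Proposition 1) | 2 | 1 | 0.5 | 0.1 | 0.01 |
| Lower bound for independent sampling on $\mathcal V$ (Theorem 2) | 0.522 | 0.333 | 0.207 | 0.0613 | 0.00833 |
| **Minimax risk on $\mathcal V$, attained by F-LSS (Theorem 1)** | **0.5** | **0.25** | **0.172** | **0.0577** | **0.00826** |
| Lower bound for all algorithms on $\mathcal B$ (Theorem 3) | 0.258 | 0.206 | 0.152 | 0.0557 | 0.00823 |

The gain over importance sampling is largest when only a few evaluations per player are available. When $T/n\to\infty$ with $\ln T=o(n)$, Theorem 3 shows that the distribution of [8–10] is asymptotically optimal on $\mathcal B$ among all algorithms.

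Three limitations should be noted. First, the results are asymptotic in $n$. The constants in Lemma 1 are very large, so F-LSS establishes what is attainable and is not proposed as a practical implementation. Second, F-LSS is biased. Third, its optimality concerns the worst case, and other methods may be better on particular games.

## 7. Summary, Conclusions, and Outlook

The equivalence of LSS and UKS in [7] reduces their comparison to the choice of a sampling strategy. We have solved the resulting worst-case optimization problem over all algorithms. For games with variance at most one within each coalition size, the optimal squared error for the Shapley value is $(\pi^2+o(1))\,r(T/n)$ at every subexponential budget. Adaptivity does not improve this value. At budgets proportional to $n$ with $T/n\ge\frac12$, no choice of size distribution suffices to reach it with independently drawn coalitions.

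Two questions remain open. The first is the exact curve for bounded games at fixed $T/n$, where our bounds differ by about 3.6% at $T=10n$ and by more at smaller budgets. The second is an explicit construction of the coalition families of Lemma 2 for moderate $n$.

## References

1. Shapley, L.S. A value for n-person games. In *Contributions to the Theory of Games II*; Princeton University Press, 1953; pp. 307–317.
2. Charnes, A.; Golany, B.; Keane, M.; Rousseau, J. Extremal principle solutions of games in characteristic function form: Core, Chebychev and Shapley value generalizations. In *Econometrics of Planning and Efficiency*; Springer, 1988; pp. 123–133.
3. Ruiz, L.M.; Valenciano, F.; Zarzuelo, J.M. The family of least square values for transferable utility games. *Games Econ. Behav.* **1998**, *24*, 109–130.
4. Lundberg, S.M.; Lee, S. A unified approach to interpreting model predictions. *NeurIPS*, 2017.
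5. Covert, I.; Lee, S. Improving KernelSHAP: Practical Shapley value estimation using linear regression. *AISTATS*, 2021.
6. Benati, S.; López-Blázquez, F.; Puerto, J. A stochastic approach to approximate values in cooperative games. *Eur. J. Oper. Res.* **2019**, *279*, 93–106.
7. Pollmann, T.; Staudacher, J. On least squares approximations of Shapley values and applications to interpretable machine learning. *Foundations* **2026**.
8. Li, W.; Yu, Y. One sample fits all: Approximating all probabilistic values simultaneously and efficiently. *NeurIPS*, 2024; arXiv:2410.23808.
9. Chen, T.; et al. A unified framework for provably efficient algorithms to estimate Shapley values. *NeurIPS*, 2025.
10. Li, W.; Yu, Y.; Low, B.K.H. Adalina: Adaptive linear approximation for the Shapley value and beyond. *ICML*, 2026; arXiv:2604.08438.
11. Musco, C.; Witter, R.T. Provably accurate Shapley value estimation via leverage score sampling. *ICLR*, 2025; arXiv:2410.01917.
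12. Witter, R.T.; Liu, Y.; Musco, C. Regression-adjusted Monte Carlo estimators for Shapley values and probabilistic values. *NeurIPS*, 2025.
13. Fumagalli, F.; Witter, R.T.; Musco, C. PolySHAP: Extending KernelSHAP with interaction-informed polynomial regression. *arXiv* **2026**, arXiv:2601.18608.
14. Liu, Z.; Lee, K.; Zhang, Y.; Tang, W. First-order efficiency for probabilistic value estimation via a statistical viewpoint. *arXiv* **2026**, arXiv:2605.02827.
15. Uribarri, G.; Matakos, A. The price of exact Shapley values: Lower bounds by interaction order, deterministic rules, and ArraySHAP. *arXiv* **2026**, arXiv:2612.00325.
16. Zhou, Z.; Mee, R.; Zhou, Y.; Zheng, W. Structured experimental design for Bayesian Shapley value estimation. arXiv:2612.49776.
17. Hoeffding, W. Probability inequalities for sums of bounded random variables. *J. Am. Stat. Assoc.* **1963**, *58*, 13–30.
18. Filmus, Y. An orthogonal basis for functions over a slice of the Boolean hypercube. *Electron. J. Comb.* **2016**, *23*, P1.23.
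19. Seberry Wallis, J. On the existence of Hadamard matrices. *J. Comb. Theory Ser. A* **1976**, *21*, 188–195.
20. Kahn, J. A linear programming perspective on the Frankl–Rödl–Pippenger theorem. *Random Struct. Algorithms* **1996**, *8*, 149–157.
21. Kharaghani, H. New class of weighing matrices. *Ars Comb.* **1985**, *19*, 69–72.
22. OpenAI. Asymptotically minimal maxima of real Littlewood polynomials. Preprint, 2026; github.com/openai/math.
23. Hodges, J.L.; Lehmann, E.L. Some problems in minimax point estimation. *Ann. Math. Stat.* **1950**, *21*, 182–197.
24. Mathé, P. The optimal error of Monte Carlo integration. *J. Complex.* **1995**, *11*, 394–415.
25. Marchenko, V.A.; Pastur, L.A. Distribution of eigenvalues for some sets of random matrices. *Math. USSR-Sb.* **1967**, *1*, 457–483.
26. Gill, R.D.; Levit, B.Y. Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. *Bernoulli* **1995**, *1*, 59–79.
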